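# Order optimal preconditioning of coupled multiphysics problems for all material parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust preconditioners for multiphysics problems are usually derived one model at a time, by finding weighted fractional norms and then solvers for their Riesz maps. We prove that one algebraic algorithm suffices for a large class of symmetric linear problems. The class contains couplings of any number of Stokes, Brinkman, mixed Darcy, elasticity and Biot subproblems in two or three dimensions, with cross points and mixed boundary conditions. We assume matching meshes obtained by nested quasi-uniform refinement, certain standard conforming elements with piecewise constant interface multipliers, and lumped compressibility terms. Viscosities, shear moduli, conductivities and densities are constant on each of the $N_0$ coarsest cells. For every nonsingular system of this kind on $N$ elements, the algorithm builds an approximate inverse that halves the error in energy. Construction and application each take $O(N+N_0^4)$ operations in exact arithmetic. If the velocity block is definite, the algorithm also gives a block diagonal preconditioner with condition number at most $3$. No constant depends on a material parameter. The proof rests on a cut-off property of the single-physics problems, which passes to the coupled problem and to suitably ordered spectral coarse spaces.

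## 1. Introduction

We study the linear systems that arise when several models of flow and deformation are discretized together with their interface conditions. The question is whether such a system can be preconditioned at a cost proportional to its size, with neither the cost nor the condition number depending on the material parameters.

The Darcy–Stokes problem shows the difficulty. A fluid domain $\Omega_f$ and a porous domain $\Omega_p$ share an interface $\Gamma$ with normal $\mathbf n$, and

$$
\begin{aligned}
-\mu\Delta \mathbf u_f+\nabla p_f&=\mathbf f, & \nabla\cdot \mathbf u_f&=0 &&\text{in }\Omega_f,\\
\kappa^{-1}\mathbf u_p+\nabla p_p&=0, & \nabla\cdot \mathbf u_p&=g &&\text{in }\Omega_p,\\
-\mu\,\partial_{\mathbf n}\mathbf u_f+p_f\mathbf n&=p_p\mathbf n+\beta(\mathbf u_f)_t,\quad & (\mathbf u_f-\mathbf u_p)\cdot\mathbf n&=0&&\text{on }\Gamma .
\end{aligned}\tag{1.1}
$$

Here $\mu$ is the viscosity, $\kappa$ the conductivity, $\beta$ the Beavers–Joseph–Saffman coefficient, and the subscript $t$ denotes the tangential part. Enforce the last condition by a Lagrange multiplier and change the sign of the pressures. The discrete operator then has the form

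$$
\mathcal A=\begin{pmatrix}A&B'\\ B&-C\end{pmatrix},\qquad A=A'\ge0,\quad C=C'\ge 0. \tag{1.2}
$$

The first variable collects the velocities, and the second the pressures and multipliers. Linear fluid–structure and fluid–poroelastic problems have the same form.

Operator preconditioning [18] proceeds in two steps. One finds norms in which $\mathcal A$ is a uniform isomorphism, and one finds fast solvers for their Riesz maps. Holter, Kuchta and Mardal [15] showed that the multiplier belongs in the intersection of the multiplier spaces of the two subproblems. For (1.1) this is $\mu^{-1/2}H^{-1/2}(\Gamma)\cap\kappa^{1/2}H^{1/2}_{00}(\Gamma)$ or a variant of it, depending on the boundary conditions next to $\Gamma$. They treated (1.1) and a fluid–structure problem, under assumptions on the subproblems which they tested numerically.

Robust norms have since been found for the primal Darcy–Stokes problem [9] and the Biot–Stokes problem [7]. The fractional blocks can be realized by rational approximation [10]. For Darcy–Stokes flow they can be avoided through other formulations or discretizations [8, 14]. Each of these results is tied to one pair of models.

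The second step is a problem in its own right. For fluid–structure interaction, Xu and Yang [26] arrive at a velocity block with three discontinuous coefficients, and ask how it can be solved robustly. Even for scalar reaction–diffusion, the bounds in [16] for classical multilevel methods depend on the jumps when the two coefficients are ordered differently.

We carry out both steps for a whole class of problems at once. The class is defined in Section 4. It allows any number of Stokes, Brinkman, elasticity, diffusion and mixed Darcy fields, coupled through their divergences and their traces. For every nonsingular system in the class, Theorem 4.2 provides the following.

* There is a symmetric operator $\mathcal M$ such that the iteration with error propagator $I-\mathcal M\mathcal A$ halves the error in energy.
* If $A$ is definite, there is a block diagonal operator $\mathcal B$ with $\operatorname{cond}(\mathcal B\mathcal A)\le3$. Its blocks agree with $A^{-1}$ and $(C+BA^{-1}B')^{-1}$ up to a factor $10/9$.
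* On a mesh with $N$ elements, obtained by nested quasi-uniform refinement of a mesh with $N_0$ cells that resolves the materials, these operators are built and applied in $O(N+N_0^4)$ operations.

The constant in the last bound depends only on the dimension, the mesh regularity, the polynomial degree and the local number of fields and constraints. To our knowledge, no bound of this kind was available for general couplings, cross points and parameters.

The algorithm belongs to the family of methods with spectral coarse spaces [11, 13, 23]. These have multilevel versions [1, 4, 25] and a version for saddle point problems [20]. The closest construction is that of [17, 22], which also works with a factored matrix and with coarse functions supported on disjoint aggregates. In the multilevel versions known to us, an eigenvalue threshold controls the condition number, but the size of the recursively generated spaces is not bounded a priori. We take the stabilization of the recursion by inner iterations from [2]. Counting dimensions with nested cut-off functions goes back to [3, 5], and averaging such cut-offs is a device of De Giorgi.

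Three ingredients are new. First, we isolate a cut-off property which holds up to a bounded number of linear conditions per cell. It is checked for each field separately and survives coupling, so no trace space has to be identified. Second, we solve the local spectral problems in a fixed order, each conditioned on the earlier ones. This gives local projections that preserve zero values on the earlier cells. The projections carry the cut-off property to all coarse levels and so bound their dimensions. Third, the recursion produces an exact left inverse of the factored matrix. This allows exact constraints and yields the Schur complement.

The result is a complexity theorem in exact arithmetic. The constant that our proof gives for the operation count is very large. We do not analyze rounding errors, and we report no experiments.

Section 2 fixes the notation. Section 3 constructs and analyzes the solver under an abstract assumption, and Section 4 verifies that assumption for coupled problems. Section 5 treats the Darcy–Stokes, Stokes–Navier and Stokes–Biot systems. The operations are counted in Appendix A.

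## 2. Preliminaries

The Euclidean inner product is $(\cdot,\cdot)$, and a prime denotes transposition. The inner product and norm of $L^2(U)$ are $(\cdot,\cdot)_U$ and $\|\cdot\|_{0,U}$. The symmetric gradient is $\epsilon(u)$. For a scalar field we put $\epsilon(u)=\nabla u$.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral domain. Let $\mathcal T^0,\dots,\mathcal T^n$ be nested conforming triangulations of $\Omega$ by closed simplices, called *cells*. We assume that every cell of $\mathcal T^j$ has diameter at most $2^{-j}H$ and contains a ball of diameter $2^{-j}H/\sigma$. The problem is discretized on $\mathcal T^n$, whose cells are called *elements*. We set $N=\#\mathcal T^n$ and $N_0=\#\mathcal T^0$. The number of cells of $\mathcal T^{j+i}$ in a cell of $\mathcal T^j$ is comparable to $2^{di}$.

Two cells of the same mesh are adjacent if they intersect. Distances between cells refer to this graph. For $\mathcal S\subset\mathcal T^j$, let $\omega^s(\mathcal S)$ be the set of cells at distance at most $s$ from $\mathcal S$, and let $\omega=\omega^1$. There is an integer $c_1=c_1(d,\sigma)$ with $\#\omega(K)\le c_1$ for every cell $K$.

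Let $\eta_{\mathcal S}$ be the continuous piecewise linear function on $\mathcal T^j$ that equals $1$ at the vertices of the cells in $\mathcal S$ and $0$ at all other vertices. It equals $1$ on the cells of $\mathcal S$ and vanishes on the cells outside $\omega(\mathcal S)$. Its gradient is at most $c\,2^j/H$, where $c=c(d,\sigma)$.

**Lemma 2.1.** *There is $c_0=c_0(d,\sigma)>0$ with the following property. If $K\in\mathcal T^j$, then every cell of $\mathcal T^{j+i}$ at distance at most $c_02^i$ from a cell contained in $K$ lies in a cell of $\omega(K)$.*

*Proof.* The function $\eta_{\{K\}}$ varies by at most $c\,2^{-i}$ on a cell of $\mathcal T^{j+i}$. With $c_0=1/(2c)$ it is at least $1/2$ on the cells in question. ∎

Suppose that $A$ is definite and $\mathcal A$ is nonsingular. Then $S=C+BA^{-1}B'$ is definite, and the ideal preconditioner is $\mathcal B_*=\operatorname{diag}(A^{-1},S^{-1})$. We write $\operatorname{cond}$ for the ratio of the largest to the smallest modulus of an eigenvalue. The next estimate is well known [19, 21].

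**Lemma 2.2.** *If $\mathcal B$ is symmetric and $\alpha_0\mathcal B_*\le\mathcal B\le\alpha_1\mathcal B_*$ with $\alpha_0>0$, then $\operatorname{cond}(\mathcal B\mathcal A)\le\frac{3+\sqrt5}{2}\,\alpha_1/\alpha_0$.*

*Proof.* The singular values $\zeta$ of $S^{-1/2}BA^{-1/2}$ lie in $[0,1]$. The matrix $\mathcal B_*^{1/2}\mathcal A\mathcal B_*^{1/2}$ is orthogonally similar to a direct sum of entries $\pm1$ and blocks $\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2-1\end{pmatrix}$. Such a block has determinant $-1$ and trace $\zeta^2$. Its eigenvalues therefore have modulus between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. Passing from $\mathcal B_*$ to $\mathcal B$ costs at most the factor $\alpha_1/\alpha_0$. ∎

An *operation* is an arithmetic operation, a square root or a comparison of real numbers. In dimension $m$, kernels, ranges, complements, orthonormal bases and minimizers of quadratic forms cost $O(m^3)$ operations. So does the diagonalization of a symmetric matrix by congruence.

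We write $a\lesssim b$ for $a\le cb$. In Section 3 and Appendix A, $c$ depends only on $d$, $\sigma$ and the constant $C_0$ introduced below. In Sections 4 and 5 it depends only on $d$, $\sigma$ and the integers $k$, $m_0$ of Section 4.

## 3. Abstract framework

Let $D:V\to\mathcal R$ be a matrix. Each unknown (column) has a *node* in $\overline\Omega$, and each row is attached to an element. Fix $C_0\ge1$. We call $D$ *local* if the following hold:

* each element carries at most $C_0$ rows and contains the nodes of at most $C_0$ unknowns;
* a row attached to $\tau$ involves only unknowns with nodes in the elements of $\omega(\tau)$.

We say that $u=v$ *on* a cell $T$ if $u$ and $v$ agree in all unknowns with nodes in the closed set $T$.

Each row is declared either *soft* or *hard*. Soft rows contribute to the energy, and hard rows are constraints. Let $J$ be the coordinate projection of $\mathcal R$ onto the soft rows, and call $r$ soft if $Jr=r$.

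For a set $\mathcal S$ of cells, the rows *in* $\mathcal S$ are those attached to elements contained in these cells. Let $|r|_{\mathcal S}$ be the Euclidean norm of the entries of $r$ in $\mathcal S$ if all hard entries in $\mathcal S$ vanish. Otherwise let $|r|_{\mathcal S}=\infty$. Put

$$\|u\|_{\mathcal S}=|Du|_{\mathcal S}.$$

We omit $\mathcal S$ when it is the whole mesh. These quantities satisfy the triangle inequality, and their squares are additive over disjoint sets of cells.

**Assumption 3.1 (Cut-off property).** For every $j\le n-C_0$ and every $\mathcal S\subset\mathcal T^j$ there is a linear map $X:V\to V$ such that:

(a) $Xu=u$ on each cell of $\mathcal S$, and $Xu=0$ on each cell outside $\omega(\mathcal S)$. Moreover, $Xu=0$ on each cell of $\mathcal T^j$ on which $u=0$.

(b) For each $T\in\mathcal T^j$, the bound $\|Xu\|_T\le C_0\|u\|_T$ holds on a subspace of $V$ of codimension at most $C_0$.

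The subspace in (b) may depend on $\mathcal S$ and $T$. The algorithm uses neither these subspaces nor the maps $X$. They enter only the analysis of its cost.

**Theorem 3.2.** *Let $D$ be local and injective, and let Assumption 3.1 hold. Put $\mathcal D=\{Du:\|u\|<\infty\}$. There is a linear map $E:\mathcal R\to V$ such that*

$$
ED=I,\qquad \|Es\|\le\tfrac13|s|\quad\text{for all soft } s\perp\mathcal D. \tag{3.1}
$$

*It can be built from $D$ and the meshes in $\lesssim N+N_0^4$ operations. Both $E$ and $E'$ can be applied at the same cost.*

The proof occupies Sections 3.1–3.4 and Appendix A.

### 3.1. Levels and ordering

Set

$$q_0=c_1^5,\qquad \gamma=3^{q_0},\qquad s_0=4q_0+1,\qquad t=4s_0+5 .$$

Let $M=2^b$, where $b$ is the least integer with

$$b\ge C_0,\qquad M\ge\gamma,\qquad c_0M\ge3C_0t. \tag{3.2}$$

We use the meshes $\mathcal P_l=\mathcal T^{\,n-bl(l+1)/2}$, $l=0,\dots,L$, with $L$ as large as possible. Thus $\mathcal P_0$ is the finest mesh, and the mesh size grows by the factor $M^l$ from $\mathcal P_{l-1}$ to $\mathcal P_l$. The words parent and child refer to this sequence.

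Colour each $\mathcal P_l$ greedily with $c_1^4$ colours, so that distinct cells at distance at most $4$ have different colours. Order $\mathcal P_L$ by colour. For $l<L$, order $\mathcal P_l$ first by parent and then by colour. Break ties arbitrarily.

A *chain* is an increasing sequence in $\mathcal P_l$ whose consecutive members are at distance at most $4$. The *depth* of $K$ is the largest number of cells in a chain ending in $K$.

**Lemma 3.3.** *Every cell has depth at most $q_0$.*

*Proof.* Along a chain the parents are nondecreasing, and the colours increase strictly as long as the parent stays the same. Hence each parent occurs at most $c_1^4$ times. For $l=L$ the colours increase throughout, and the claim follows. For $l<L$, a chain of $q_0+1$ cells would stay within distance $4q_0\le c_0M$ of its first cell. By Lemma 2.1 it would have at most $c_1$ parents, and thus at most $q_0$ cells. ∎

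On each level, an unknown is *owned* by the first cell that contains its node. The owner on level $l$ is the parent of the owner on level $l-1$. We write $u_K$ for the part of $u$ owned by $K$. Two facts will be used repeatedly.

**(O1)** The children of an initial segment of $\mathcal P_l$ form an initial segment of $\mathcal P_{l-1}$. We have $u=0$ on all cells of an initial segment if and only if $u_K=0$ for all $K$ in it.

**(O2)** For $l\ge1$ and $K\in\mathcal P_l$, the rows of $Du$ in $K$ depend only on the $u_{K'}$ with $K'\in\omega(K)$.

The first is immediate from the definitions. For the second, a row attached to $\tau$ involves only unknowns owned by elements of $\omega^2(\tau)$, and Lemma 2.1 applies.

### 3.2. Ordered coarse spaces

We construct spaces

$$V=V_0\supset V_1\supset\dots\supset V_L,\qquad V_l=\bigoplus_{K\in\mathcal P_l}Y_K,$$

where $Y_K$ consists of vectors owned by $K$. On level $0$ it consists of all such vectors.

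The rows are coarsened as well. Let $D_K$ be the part of $D$ formed by the rows in $K$. Put $\mathcal R_0=\mathcal R$ and

$$\mathcal R_l=\bigoplus_{K\in\mathcal P_l}\big(JD_KV_l\oplus(I-J)D_KV_l\big),\qquad l\ge 1 .$$

Then $DV_l\subset\mathcal R_l\subset\mathcal R_{l-1}$. The orthogonal projection $O_l:\mathcal R_{l-1}\to\mathcal R_l$ acts cell by cell and commutes with $J$. Hence $|O_lr|\le|r|$.

Let $l\ge1$ and suppose that $V_{l-1}$ is known. We visit the cells $K\in\mathcal P_l$ in increasing order, so that $Y_{K'}$ is known for $K'<K$. Define

$$
\begin{aligned}
V_K&=\{u_K:u\in V_{l-1}\},\\
U_K&=\{u\in V_{l-1}: u_{K'}\in Y_{K'}\text{ for all }K'<K\},\\
W_K&=\{w\in V_{l-1}: w_{K'}=0\text{ if }K'<K\text{ or }K'\notin\omega(K)\}.
\end{aligned}
$$

For $v\in V_K$ we compare an extension of Neumann type with one of Dirichlet type:

$$
\mathsf n_K(v)=\min_{u\in U_K,\ u_K=v}\|u\|_{\omega(K)},\qquad
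\mathsf d_K(v)=\min_{w\in W_K,\ w_K=v}\|w\| .
$$

By (O2), both problems involve only the cells of $\omega^2(K)$. Each of $\mathsf n_K^2$ and $\mathsf d_K^2$ is a quadratic form on the subspace where it is finite. On that subspace, minimizers can be chosen linearly in $v$. Since $W_K\subset U_K$, we have $\mathsf n_K\le\mathsf d_K$. Since $D$ is injective, $\mathsf d_K(v)>0$ for $v\neq0$.

Let $Z_K$ be a subspace of $\{\mathsf d_K<\infty\}$ of largest dimension on which

$$\mathsf d_K\le2\,\mathsf n_K .$$

It is found by diagonalizing $4\mathsf n_K^2-\mathsf d_K^2$ by congruence. The form $\mathsf n_K^2$ is definite on $Z_K$. We define $Y_K$ as the $\mathsf n_K$-orthogonal complement of $Z_K$ in $\{\mathsf n_K<\infty\}$.

Next we define a local correction that moves $u_K$ into $Y_K$. Let $\pi_K$ be a projection of $V_K$ with kernel $Y_K$ that agrees on $\{\mathsf n_K<\infty\}$ with the $\mathsf n_K$-orthogonal projection onto $Z_K$. Let $e_K:V_K\to W_K$ be linear, with $(e_Kv)_K=v$ and $\|e_Kv\|=\mathsf d_K(v)$. One obtains $e_K$ by taking minimizers on $\{\mathsf d_K<\infty\}$ and extension by zero on a complement. Then

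$$\|e_K\pi_Ku_K\|\le2\|u\|_{\omega(K)}\qquad\text{for all }u\in U_K. \tag{3.3}$$

Indeed, if the right-hand side is finite, then $\pi_Ku_K\in Z_K$ and

$$\mathsf d_K(\pi_Ku_K)\le2\mathsf n_K(\pi_Ku_K)\le2\mathsf n_K(u_K)\le2\|u\|_{\omega(K)} .$$

By (3.3) and the injectivity of $D$, the correction is a linear function of the rows of $Du$ in $\omega(K)$. Let $\mathcal U$ be the space of these row vectors as $u$ ranges over $U_K$. Among the soft vectors of $\mathcal R_{l-1}$ supported in $\omega(K)$, let $\mathcal C$ be the orthogonal complement of those that lie in $\mathcal U$. Then $\mathcal U\cap\mathcal C=\{0\}$. Extend the linear function by zero on $\mathcal C$ and on a complement of $\mathcal U\oplus\mathcal C$.

This gives a linear map $G_K:\mathcal R_{l-1}\to W_K$ that reads only the rows in $\omega(K)$ and satisfies

$$
G_KDu=e_K\pi_Ku_K\quad(u\in U_K),\qquad \|G_Kr\|\le2|r|_{\omega(K)}\quad(r\in\mathcal R_{l-1}). \tag{3.4}
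$$

When all cells have been visited, we form the products

$$\Phi_l=\prod_{K\in\mathcal P_l}(I-DG_K),\qquad R_l=\prod_{K\in\mathcal P_l}(I-G_KD),$$

in which earlier cells act first. They act on $\mathcal R_{l-1}$ and $V_{l-1}$, respectively. Let $G_l=\sum_KG_K\prod_{K'<K}(I-DG_{K'})$ be the accumulated correction. Telescoping gives

$$DG_l=I-\Phi_l,\qquad G_lD=I-R_l,\qquad \Phi_lD=DR_l. \tag{3.5}$$

Finally, put $\Pi_l=R_l\cdots R_1$ and $\Pi_0=I$.

**Lemma 3.4.** *Let $l\ge1$ and $\mathcal S\subset\mathcal P_l$.*

(i) *$R_l$ is a projection of $V_{l-1}$ onto $V_l$, and $\Pi_l$ is a projection of $V$ onto $V_l$.*

(ii) *If $u=0$ on an initial segment of $\mathcal P_l$, then $\Pi_lu=0$ on that segment.*

(iii) *If $u_K=0$ for all $K\in\omega^{s_0}(\mathcal S)$, then $(\Pi_lu)_K=0$ for all $K\in\mathcal S$.*

(iv) *$|\Phi_lr|\le\gamma|r|$ and $\|\Pi_lu\|_{\mathcal S}\le\gamma^l\|u\|_{\omega^{s_0}(\mathcal S)}$.*

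*Proof.* Apply the factors of $R_l$ one after another to $u\in V_{l-1}$. Suppose that the current vector lies in $U_K$ when $K$ is reached, as it does for the first cell. By (3.4), this step replaces the component $v$ owned by $K$ with $(I-\pi_K)v\in Y_K$. It leaves the earlier components unchanged. The supposition therefore holds for the next cell, and in the end $R_lu\in V_l$.

The step for $K$ does nothing if $v\in Y_K$. Hence $R_l$ is the identity on $V_l$, and it preserves zero values on any initial segment. Together with (O1), this proves (i) and (ii).

By (O2), the map $DG_K$ reads and writes only rows in $\omega^2(K)$. Factors belonging to cells at distance greater than $4$ therefore commute, in both products. If $K<K'$ are at distance at most $4$, then $K'$ has the greater depth. We may thus group each product by depth into at most $q_0$ stages.

Within one stage the sets $\omega^2(K)$ are disjoint. On each of them $I-DG_K$ increases $|\cdot|$ by a factor of at most $3$, by (3.4). So a stage maps $r$ to a vector $\tilde r$ with $|\tilde r|_{\mathcal S}\le3|r|_{\omega^4(\mathcal S)}$. Consequently,

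$$|\Phi_lr|_{\mathcal S}\le\gamma|r|_{\omega^{4q_0}(\mathcal S)},\qquad \|R_lu\|_{\mathcal S}\le\gamma\|u\|_{\omega^{4q_0}(\mathcal S)} .$$

Similarly, $G_KD$ reads components in $\omega^2(K)$ and writes components in $\omega(K)$. The components of $R_lu$ in $\mathcal S$ therefore depend only on those of $u$ in $\omega^{4q_0}(\mathcal S)$.

Since $s_0\le c_0M$, Lemma 2.1 shows that $s_0$ layers of $\mathcal P_{l-1}$ fit into one layer of $\mathcal P_l$. Statements (iii) and (iv) now follow by induction from $\Pi_l=R_l\Pi_{l-1}$. ∎

### 3.3. Dimension of the coarse spaces

The next lemma is the central step. It is the only place where Assumption 3.1 is used.

**Lemma 3.5.** *For $K\in\mathcal P_l$ we have $\dim Y_K\lesssim M^{dl}$.*

A cell of $\mathcal P_l$ contains about $M^{dl(l+1)/2}$ elements, so very few unknowns remain on the higher levels.

*Proof.* For $l\le1$ the bound holds for the number of all unknowns owned by $K$. Let $l\ge2$. We shall show that

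$$\dim Y_K\le\sum_{K'\in\omega^2(K),\ K'<K}\dim Y_{K'}+cM^{dl}. \tag{3.6}$$

The sum has at most $c_1^2$ terms, all belonging to cells of smaller depth. The lemma then follows from Lemma 3.3 by induction on the depth.

By the maximality of $Z_K$, it suffices to prove $\mathsf d_K\le2\mathsf n_K$ on a subspace of $\{\mathsf n_K<\infty\}$ whose codimension is at most the right-hand side of (3.6).

*Step 1: zero values on the earlier cells.* For $v$ with $\mathsf n_K(v)<\infty$, choose $u\in U_K$ linearly in $v$ with $u_K=v$ and $\|u\|_{\omega(K)}=\mathsf n_K(v)$. By (O2) we may take $u_{K'}=0$ for $K'\notin\omega^2(K)$.

Require that $u_{K'}=0$ for all $K'<K$. As $u_{K'}\in Y_{K'}$, the number of conditions this imposes on $v$ is at most the sum in (3.6). By (O1), we now have $u=0$ on every cell $K'<K$.

*Step 2: cut-offs in the coarse space.* For $T\in\mathcal P_{l-1}$, let $\delta(T)$ be the distance from $T$ to the set of children of $K$. Let $m=\lceil C_0\gamma^{l-1}\rceil$. By (3.2),

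$$(m+1)t\le3C_0t\gamma^{l-1}\le c_0M^l .$$

By Lemma 2.1, every $T$ with $\delta(T)\le(m+1)t$ lies in a cell of $\omega(K)$.

For $i=1,\dots,m$, let $X_i$ be the map of Assumption 3.1 for the set $\{\delta\le it\}\subset\mathcal P_{l-1}$. Put

$$w_i=\Pi_{l-1}X_iu\in V_{l-1}.$$

By Assumption 3.1(a), (O1) and Lemma 3.4(ii), $w_i=0$ on every cell $K'<K$. Since $u\in V_{l-1}$, we also have $w_i-u=\Pi_{l-1}(X_iu-u)$. Lemma 3.4(iii) gives

$$(w_i)_T=u_T\ \text{ if }\delta(T)\le it-s_0,\qquad (w_i)_T=0\ \text{ if }\delta(T)\ge it+s_0+2 .$$

In particular, $w_i\in W_K$ and $(w_i)_K=v$. Define the layers

$$\mathcal L_i=\{|\delta-it|\le s_0+2\},\qquad \mathcal L_i^+=\{|\delta-it|\le2s_0+2\}.$$

By (O2), $Dw_i=Du$ in the cells with $\delta<it-s_0-2$, and $Dw_i=0$ in the cells with $\delta>it+s_0+2$. The sets $\mathcal L_i^+$ are disjoint and lie within $\omega(K)$.

For each $i$ and each $T\in\mathcal L_i^+$, require that $u$ belong to the subspace of Assumption 3.1(b) for $X_i$ and $T$. Each child of a cell of $\omega(K)$ contributes at most $C_0$ conditions, so there are at most $cM^{dl}$ in all. Lemma 3.4(iv) now yields

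$$\|w_i\|_{\mathcal L_i}\le\gamma^{l-1}\|X_iu\|_{\mathcal L_i^+}\le m\|u\|_{\mathcal L_i^+}. \tag{3.7}$$

*Step 3: averaging.* Let $w=\frac1m\sum_iw_i$. Then $w\in W_K$, $w_K=v$, and

$$Dw=\varphi\,Du+\frac1m\sum_{i=1}^m\mathbf 1_{\mathcal L_i}Dw_i .$$

Here $\mathbf 1_{\mathcal L_i}$ restricts to the rows in $\mathcal L_i$. The factor $\varphi$ is constant on each cell of $\mathcal P_{l-1}$, takes values in $[0,1]$, and vanishes outside $\omega(K)$. The layers are disjoint, so (3.7) gives

$$
\mathsf d_K(v)\le\|w\|\le\|u\|_{\omega(K)}+\Big(\sum_{i=1}^m\|u\|^2_{\mathcal L_i^+}\Big)^{1/2}\le2\,\mathsf n_K(v).
$$

This proves (3.6). ∎

### 3.4. The multilevel left inverse

*Proof of Theorem 3.2.* Let $\mathcal D_l=\{Du:u\in V_l,\ \|u\|<\infty\}$. For $l=L,\dots,0$ we construct $E_l:\mathcal R_l\to V_l$ with

$$E_lD=I\ \text{ on }V_l,\qquad\|E_ls\|\le\tfrac13|s|\quad\text{for soft }s\in\mathcal R_l,\ s\perp\mathcal D_l. \tag{3.8}$$

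Splitting a soft vector into its parts in and orthogonal to $\mathcal D_l$, we see that (3.8) implies $\|E_lr\|\le2|r|$.

On the last level, let $E_L$ invert $D$ on $DV_L$. Let it vanish on the soft vectors orthogonal to $\mathcal D_L$, and on a complement of the direct sum of these two spaces.

Given $E_l$, define

$$\widehat E=G_l+E_lO_l\Phi_l:\ \mathcal R_{l-1}\to V_{l-1}.$$

For $u\in V_{l-1}$ we have $R_lu\in V_l$. Hence (3.5) and (3.8) give

$$\widehat EDu=(u-R_lu)+E_lDR_lu=u .$$

By (3.5) and Lemma 3.4(iv),

$$\|\widehat Er\|\le(1+\gamma)|r|+2\gamma|r|\le4\gamma|r| .$$

Thus $P=D\widehat EJ$ is a projection of $\mathcal R_{l-1}$ onto $\mathcal D_{l-1}$, of Euclidean norm at most $4\gamma$. For $e\in\mathcal D_{l-1}$ we have $(P'e,e)=|e|^2$, and so $|P'e|\ge|e|$. The spectrum of $PP'$ on $\mathcal D_{l-1}$ therefore lies in $[1,16\gamma^2]$.

Let $\theta$ be the least integer with $4\gamma\,(1-(16\gamma^2)^{-1})^\theta\le1/3$. Set $E_{l-1}r=u^\theta$, where

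$$u^0=\widehat Er,\qquad u^{i+1}=u^i+\frac1{16\gamma^2}\widehat EJ\widehat E'D'(r-Du^i). \tag{3.9}$$

If $r=Du$, all iterates equal $u$. If $r=s$ is soft and orthogonal to $\mathcal D_{l-1}$, then $P's=0$. In that case

$$Du^0=Ps,\qquad Du^{i+1}=\big(I-(16\gamma^2)^{-1}PP'\big)Du^i .$$

This proves (3.8) on level $l-1$. We take $E=E_0$. The operation count, which rests on Lemma 3.5, is given in Appendix A. ∎

### 3.5. Saddle point systems

We return to (1.2). Suppose that $A=D_0'D_0$ and that $C$ is diagonal with entries $0$ and $1$. Put

$$D=\begin{pmatrix}D_0\\B\end{pmatrix}.$$

A row of $B$ is declared hard if the corresponding entry of $C$ is $0$. All other rows are soft. We measure errors by

$$|||(u,p)|||^2=(Au,u)+(Cp,p)+\sup_{(Av,v)\le1}(Bv,p)^2 . \tag{3.10}$$

If $A$ is definite, this equals $(Au,u)+(Sp,p)$.

**Theorem 3.6.** *Let $\mathcal A$ be nonsingular, and let $D$ be local and satisfy Assumption 3.1.*

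(a) *There is a symmetric operator $\mathcal M$ such that*

$$|||(I-\mathcal M\mathcal A)(u,p)|||^2\le\tfrac14\big((Au,u)+(Cp,p)\big)\quad\text{for all }(u,p), \tag{3.11}$$

*and the spectral radius of $I-\mathcal M\mathcal A$ is at most $1/2$.*

(b) *Suppose also that $A$ is definite and that $D_0$ satisfies Assumption 3.1. Then there is a symmetric block diagonal operator $\mathcal B$ with*

$$\mathcal B_*\le\mathcal B\le\tfrac{10}9\mathcal B_*,\qquad\operatorname{cond}(\mathcal B\mathcal A)\le3. \tag{3.12}$$

*Both operators can be built and applied in $\lesssim N+N_0^4$ operations.*

*Proof.* Since $\mathcal A$ is nonsingular, $D$ is injective and its hard rows are linearly independent. Every $r\in\mathcal R$ can therefore be written as $r=Du+s$ with $s$ soft and $s\perp\mathcal D$.

Let $E$ be given by Theorem 3.2, and put $\Psi=I-DE$. Then $\Psi D=0$, and $\Psi r=s-DEs$ is soft. Split the space of soft vectors into $\mathcal D$ and its orthogonal complement. By (3.1), $DE$ acts on this space as

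$$P=\begin{pmatrix}I&\Xi\\0&0\end{pmatrix},\qquad\text{where $\Xi$ has norm at most }\tfrac13. \tag{3.13}$$

(a) Let $\iota g=(0,g)\in\mathcal R$, and define

$$\mathcal M=\begin{pmatrix}EJE'&E\iota\\ \iota'E'&-\iota'\Psi'\Psi\iota\end{pmatrix}.$$

Given $(u,p)$, put $y=(D_0u,p)$ and $z=Jy$. Then $|z|^2=(Au,u)+(Cp,p)$. The vector $(f,g)=\mathcal A(u,p)$ satisfies

$$f=D'y,\qquad\iota g=Du-z. \tag{3.14}$$

Insert this into $\mathcal M$, and use $\Psi'y=\Psi'z$. We find $(I-\mathcal M\mathcal A)(u,p)=(\tilde u,\tilde p)$ with

$$\tilde u=EJ\Psi'z,\qquad\tilde p=\iota'\tilde y,\qquad\tilde y=\Psi'(z-\Psi z).$$

Hence

$$
D\tilde u=P(I-P)'z=\begin{pmatrix}-\Xi\Xi'&\Xi\\0&0\end{pmatrix}z,\qquad
J\tilde y=(I-P)'Pz=\begin{pmatrix}0&0\\-\Xi'&-\Xi'\Xi\end{pmatrix}z .
$$

Both matrices have squared norm at most $\frac19\cdot\frac{10}9$.

Write $\tilde y=(\tilde y_0,\tilde p)$. From $\Psi D=0$ we get $D'\tilde y=0$, that is, $(Bv,\tilde p)=-(D_0v,\tilde y_0)$ for all $v$. The supremum in (3.10) is thus at most $|\tilde y_0|^2$, and

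$$|||(\tilde u,\tilde p)|||^2\le|D\tilde u|^2+|J\tilde y|^2\le\tfrac{20}{81}|z|^2 .$$

This gives (3.11). The error propagator halves the seminorm $(u,p)\mapsto|z|$ and vanishes on its kernel. Its spectral radius is therefore at most $1/2$.

(b) Given $g$, solve $\mathcal A(u,p)=(0,g)$. By (3.14), $\iota g=Du-z$ and $z\perp\mathcal D$. Moreover, $|z|^2=(Sp,p)=(S^{-1}g,g)$. Since $\Psi\iota g=DEz-z$ and $DEz\in\mathcal D$, (3.1) yields

$$S^{-1}\le\iota'\Psi'\Psi\iota\le\tfrac{10}9S^{-1}.$$

Next apply Theorem 3.2 to $D_0$, and call the result $E_A$. Write $f=D_0'e$ with $e$ in the range of $D_0$, so that $|e|^2=(A^{-1}f,f)$. By (3.13) for $D_0$, we have $|E_A'f|^2=|e|^2+|\Xi'e|^2$. Hence

$$A^{-1}\le E_AE_A'\le\tfrac{10}9A^{-1}.$$

Take $\mathcal B=\operatorname{diag}(E_AE_A',\ \iota'\Psi'\Psi\iota)$. Lemma 2.2 bounds the condition number by $\frac{10}9\cdot\frac{3+\sqrt5}2<3$. ∎

The vector $D\tilde u$ in this proof is soft. Every iterate produced by $\mathcal M$ therefore satisfies the hard constraints exactly. These include discrete incompressibility and the mass balance at the interface.

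## 4. Robust preconditioners for coupled flow and deformation problems

We now define the class of problems. Fix integers $k\ge1$ and $m_0\ge1$.

*Fields.* The unknown is a family $u=(u_i)$ of finite element fields on $\mathcal T^n$. The field $u_i$ lives on a subdomain $\Omega_i$ whose closure is a union of cells of $\mathcal T^0$. Subdomains may be disjoint, overlap or coincide, but at most $m_0$ fields live on any cell. There are two types of field.

* A field of *Stokes type* is scalar or vector valued, continuous, and piecewise polynomial of degree $k$. It is enriched by the facet bubbles if $k<d$. Its unknowns are the vertex values and the usual moments on edges, faces and elements, which include the integral over each facet. A vector field has a pressure space $Q_i$, either piecewise constant or continuous piecewise linear.
* A field of *Darcy type* lies in the lowest order Raviart–Thomas space. Its unknowns are the facet fluxes, and $Q_i$ is piecewise constant.

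The node of an unknown is the barycentre of the subsimplex it belongs to. Essential boundary conditions are imposed by deleting any set of unknowns with nodes on $\partial\Omega_i$.

*Moments.* An *interface facet* is a facet of $\mathcal T^n$ in the boundary of a cell of $\mathcal T^0$. For a point $x$, let $m_x(u)$ be the vector of the following numbers, taken over all fields:

* $(\nabla\cdot u_i,\phi)_{\Omega_i}$, if $\phi$ is a nodal basis function of $Q_i$ with node $x$;
* $\int_Fu_i$ for Stokes type and $\int_Fu_i\cdot\mathbf n$ for Darcy type, if $x$ is the barycentre of an interface facet $F\subset\overline\Omega_i$.

*Operators.* We call (1.2) a *coupled system* if

$$
\begin{aligned}
(Au,u)={}&\sum_i\sum_{T\in\mathcal T^0,\ T\subset\overline\Omega_i}\Big(\mu_{i,T}\|\epsilon(u_i)\|^2_{0,T}+\tilde\mu_{i,T}\|\nabla u_i\|^2_{0,T}+\rho_{i,T}\|u_i\|^2_{0,T}\Big)\\
&+\sum_F\|\Lambda_F\,u|_F\|^2_{0,F}+\sum_x|\Lambda_xm_x(u)|^2,\\
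Bu={}&\big(B_xm_x(u)\big)_x,\qquad C=\operatorname{diag}(C_x).
\end{aligned}\tag{4.1}
$$

The numbers $\mu_{i,T},\tilde\mu_{i,T},\rho_{i,T}$ are nonnegative, and the first two vanish for fields of Darcy type. The index $F$ runs over the interface facets, and $u|_F$ lists the traces of the fields of Stokes type. The matrices $\Lambda_F$ and $\Lambda_x$ are square, $B_x$ has at most $m_0$ rows, and $C_x$ is symmetric positive semidefinite.

All these numbers and matrices are otherwise arbitrary. In particular, the matrices may change without restriction from one facet or point to the next.

We first treat a single field. The statement contains no material parameter.

**Lemma 4.1 (Single-physics subproblem).** *Let $\mathcal S\subset\mathcal T^j$ and $\eta=\eta_{\mathcal S}$, and suppose that each cell of $\mathcal T^j$ contains at least three elements. For one field $u$ on $\Omega_i$, let $u^\eta$ be obtained by multiplying each unknown by the value of $\eta$ at its node. There is a linear map*

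$$Xu=u^\eta+\sum_{T\in\mathcal T^j,\ T\subset\overline\Omega_i}w_T$$

*in which $w_T$ has only unknowns interior to $T$, and $w_T=0$ if $u=0$ on $T$ or if $\eta$ is constant on $T$. For each $T$, the following hold on a subspace of codimension at most $7$:*

$$\|Xu\|_{0,T}\lesssim\|u\|_{0,T}, \tag{4.2}$$

$$\|\nabla Xu\|_{0,T}\lesssim\|\epsilon(u)\|_{0,T}\qquad\text{(Stokes type)}, \tag{4.3}$$

$$(\nabla\cdot Xu,\phi)_T=\eta(x)\,(\nabla\cdot u,\phi)_T\qquad\text{(vector fields)}. \tag{4.4}$$

*In (4.4), $\phi$ is any nodal basis function of $Q_i$ and $x$ is its node.*

*Proof.* Let $H_T=\operatorname{diam}T$ and $h=2^{-n}H$. For a vector field, let $Q(T)$ be the restriction of $Q_i$ to $T$, with the $L^2$ norm.

*Step 1: a local right inverse of the divergence.* We claim that every functional $g$ on $Q(T)$ with $g(1)=0$ has the form $g(q)=(\nabla\cdot w,q)_T$. Here $w$ depends linearly on $g$, has only unknowns interior to $T$, and satisfies

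$$\|w\|_{0,T}\lesssim H_T\|g\|_{Q(T)'},\qquad\|\nabla w\|_{0,T}\lesssim\|g\|_{Q(T)'}\quad\text{(the latter for Stokes type)}. \tag{4.5}$$

For piecewise constant pressures this is standard. The divergence has a right inverse from the mean zero functions in $L^2(T)$ to $H^1_0(T)^d$, bounded in terms of the shape of $T$ [12, Lemma III.3.1]. One composes it with the Raviart–Thomas interpolant, or with a quasi-interpolant corrected by facet bubbles, so that the facet fluxes are preserved [6].

For continuous linear pressures we use the argument of [24]. Let $F$ be a facet interior to $T$, shared by $\tau_1$ and $\tau_2$, and let $b_F$ be its bubble. Let $a_F$ be the mean of $\nabla q$ over $\tau_1\cup\tau_2$. The field $v=-h^2\sum_Fa_Fb_F$ satisfies

$$(\nabla\cdot v,q)_T\gtrsim h^{d+2}\sum_F|a_F|^2\gtrsim\|\nabla v\|^2_{0,T}.$$

The tangential part of $a_F$ is the tangential gradient of $q$ on $F$. So the $a_F$ control $\nabla q$ on each element with at least two interior facets. An element with only one interior facet $F$ has a neighbour with at least two, because $T$ contains at least three elements. Its gradient is then controlled by $a_F$ and the gradient on that neighbour.

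Let $\mathsf s(q)$ be the supremum of $(\nabla\cdot v,q)_T/\|\nabla v\|_{0,T}$ over the discrete fields vanishing on $\partial T$. We have shown that $\mathsf s(q)\gtrsim h\|\nabla q\|_{0,T}$. Let $\bar q$ be the mean of $q$ on $T$. The piecewise constant case, applied to the element means of $q$, gives

$$\|q-\bar q\|_{0,T}\lesssim\mathsf s(q)+h\|\nabla q\|_{0,T}.$$

Hence $\mathsf s(q)\gtrsim\|q-\bar q\|_{0,T}$. Together with the Friedrichs inequality, this proves (4.5).

*Step 2: multiplication by $\eta$.* Let $\eta_\tau$ be the value of $\eta$ at the barycentre of an element $\tau\subset T$. The function $\eta$ varies by $\lesssim h/H_T$ on $\tau$. Equivalence of norms on the reference element gives

$$\|u^\eta-\eta_\tau u\|_{0,\tau}\lesssim\frac h{H_T}\|u\|_{0,\tau}. \tag{4.6}$$

The same holds for $q\in Q(T)$ and the analogous product $q^\eta$. Hence $\|u^\eta\|_{0,T}\lesssim\|u\|_{0,T}$. For Stokes type, the inverse inequality also gives

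$$\|\nabla u^\eta\|_{0,T}\lesssim\|\nabla u\|_{0,T}+H_T^{-1}\|u\|_{0,T}.$$

*Step 3: correction of the divergence.* For a scalar field put $w_T=0$. For a vector field let

$$
\begin{aligned}
g_T(q)&=(\nabla\cdot u,q^\eta)_T-(\nabla\cdot u^\eta,q)_T\\
&=\sum_{\tau\subset T}\Big((\nabla\cdot u,\,q^\eta-\eta_\tau q)_\tau-(\nabla\cdot(u^\eta-\eta_\tau u),\,q)_\tau\Big).
\end{aligned}
$$

By (4.6) and the inverse inequality, $|g_T(q)|\lesssim H_T^{-1}\|u\|_{0,T}\|q\|_{0,T}$. Let $w_T$ be the field of Step 1 for the functional $q\mapsto g_T(q-\bar q)$. It vanishes in the two cases stated, since $g_T$ does.

Now (4.5) gives (4.2) for every $u$. For Stokes type it gives

$$\|\nabla Xu\|_{0,T}\lesssim\|\nabla u\|_{0,T}+H_T^{-1}\|u\|_{0,T}.$$

Require that $u$ be orthogonal in $L^2(T)$ to the rigid motions, or to the constants in the scalar case. These are at most six conditions, and (4.3) then follows from the inequalities of Korn and Poincaré. Finally, require the single condition $g_T(1)=0$. Then $(\nabla\cdot Xu,q)_T=(\nabla\cdot u,q^\eta)_T$ for all $q\in Q(T)$, which is (4.4). ∎

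All fields are cut off with the same function $\eta$. For this reason the property survives every coupling of the form (4.1), and we obtain our main result.

**Theorem 4.2.** *Let $\mathcal A$ be a nonsingular coupled system (4.1) on meshes as in Section 2.*

(a) *There is a symmetric operator $\mathcal M$ satisfying (3.11), and the spectral radius of $I-\mathcal M\mathcal A$ is at most $1/2$.*

(b) *If $A$ is definite, there is a symmetric block diagonal operator $\mathcal B$ with $\mathcal B_*\le\mathcal B\le\frac{10}9\mathcal B_*$ and $\operatorname{cond}(\mathcal B\mathcal A)\le3$.*

*Both operators can be built from the meshes and the local matrices, and applied to a vector, in at most $c\,(N+N_0^4)$ operations. The constant $c$ depends only on $d$, $\sigma$, $k$ and $m_0$.*

*Proof.* Write $C_x=\Theta_x\operatorname{diag}(I,0)\Theta_x'$ with $\Theta_x$ invertible, and use $\Theta_x'p_x$ as the new variable. This replaces $B_x$ with $\Theta_x^{-1}B_x$. It changes neither the form (4.1) nor the assertions. We may therefore assume that $C$ is diagonal with entries $0$ and $1$.

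Split the volume terms of $A$ by elements, and write each element, facet and point term as a sum of squares. This gives $A=D_0'D_0$. Attach the rows of an element term to that element. Attach the rows of $D_0$ and $B$ that belong to a facet $F$ or a point $x$ to one element containing $F$ or $x$. Then $D$ and $D_0$ are local.

We verify Assumption 3.1. Take $C_0$ so large that the cells of $\mathcal T^j$ contain at least three elements when $j\le n-C_0$. Given $\mathcal S$, let $X$ act on each field as in Lemma 4.1. Unknowns with nodes on the boundary of a cell are only multiplied by $\eta$. Together with the stated properties of $w_T$, this gives Assumption 3.1(a).

Fix $T\in\mathcal T^j$. Impose the conditions of Lemma 4.1 for all fields on all cells of $\omega(T)$. There are at most $7m_0c_1$ of them. We compare, for $Xu$ and $u$, the three kinds of term attached to elements of $T$.

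*Volume terms.* The coefficients are constant on $T$, and $\|\epsilon(v)\|_{0,T}\le\|\nabla v\|_{0,T}$. By (4.2) and (4.3), each volume term on $T$ grows by at most a constant factor.

*Facet terms.* An interface facet $F$ meets the interior of no cell of $\mathcal T^j$, so the corrections vanish on it. On $F$, the map $u\mapsto u^\eta$ acts on every scalar component of every field of Stokes type by the same operator. This operator is bounded in $L^2(F)$ and commutes with the constant matrix $\Lambda_F$. Hence

$$\|\Lambda_F(Xu)|_F\|_{0,F}\lesssim\|\Lambda_Fu|_F\|_{0,F}.$$

*Point terms.* Let $x\in T$. We have

$$m_x(Xu)=\eta(x)\,m_x(u). \tag{4.7}$$

For facet moments this holds because they are unknowns with node $x$. For divergence moments it follows by summing (4.4) over the cells that contain $x$, all of which belong to $\omega(T)$. By (4.7), each row of $\Lambda_xm_x$ and $B_xm_x$ is multiplied by a number in $[0,1]$. In particular, a hard row that vanishes for $u$ vanishes for $Xu$.

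Thus $\|Xu\|_T\lesssim\|u\|_T$, both for $D$ and for $D_0$. Assumption 3.1 holds with $C_0=C_0(d,\sigma,k,m_0)$, and Theorem 3.6 applies. ∎

**Remark 4.3.** For a fixed geometry the cost is $O(N)$. It remains so as long as $N_0\le N^{1/4}$, even if every coarse cell carries its own physics. The volume coefficients may also be variable or anisotropic, provided they stay within a fixed ratio of a scalar constant on each coarse cell. That ratio then enters $C_0$ and the operation count. It does not affect the bounds $1/2$ and $3$.

## 5. The Darcy–Stokes, Stokes–Navier and Stokes–Biot systems

Let $\Omega_f$ and $\Omega_p$ be disjoint connected subdomains resolved by $\mathcal T^0$, with an interface $\Gamma$ of positive measure. We assume that every coarse cell contains at least three elements. The outer boundary is divided arbitrarily, facet by facet, into parts with essential and natural conditions. The interface may have corners and may be closed. Its multiplier $\xi$ is piecewise constant.

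For the Darcy–Stokes problem (1.1), let $\mathbf u_f$ be of Stokes type and $\mathbf u_p$ of Darcy type. Let $C=0$ and

$$
\begin{aligned}
(Au,u)&=\mu\|\nabla\mathbf u_f\|^2_{0,\Omega_f}+\beta\|(\mathbf u_f)_t\|^2_{0,\Gamma}+\kappa^{-1}\|\mathbf u_p\|^2_{0,\Omega_p},\\
(Bu,p)&=(\nabla\cdot\mathbf u_f,p_f)_{\Omega_f}+(\nabla\cdot\mathbf u_p,p_p)_{\Omega_p}+((\mathbf u_f-\mathbf u_p)\cdot\mathbf n,\xi)_\Gamma .
\end{aligned}
$$

For $d=k=2$ and continuous $p_f$, this is the $P_2$–$P_1$–$RT_0$–$P_0$–$P_0$ method of [15]. If no boundary facet carries a natural condition, we fix the pressure constant by deleting one row of $B$.

**Corollary 5.1 (Darcy–Stokes).** *Suppose that $\mathbf u_f$ is prescribed on a part of the boundary of positive measure. Then Theorem 4.2(a) and (b) hold for all $\mu,\kappa>0$ and $\beta\ge0$.*

*Proof.* The system has the form (4.1), and $A$ is definite. It remains to show that $B'$ is injective. Let $B'p=0$, with no row deleted. Interior test functions show that $p_f$ and $p_p$ are constant; for continuous $p_f$ we use Step 1 of Lemma 4.1. Test functions belonging to the facets of $\Gamma$ give $\xi=-p_f=-p_p$. A facet with a natural condition forces this constant to vanish. If there is no such facet, deleting a row has the same effect. ∎

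**Remark 5.2 (The intersection space).** Let $g=(0,0,g_\Gamma)$. By the proof of Theorem 3.6(b), $(S^{-1}g,g)$ is the least energy of two discretely divergence free velocities whose normal traces differ by $g_\Gamma$. This is the squared norm of $g_\Gamma$ in the sum of the two discrete trace spaces. The $\xi$–$\xi$ block of $\mathcal B$ is therefore, within the factor $10/9$, the Riesz map of the intersection of their duals. That intersection is the discrete counterpart of the multiplier space of [15]. No fractional power is computed, and no choice between $H^{1/2}$ and $H^{1/2}_{00}$ has to be made.

In the Stokes–Navier problem of [15], $\Omega_p$ is a linear elastic solid with displacement $\mathbf u_p$ and Lamé constants $\mu_s,\lambda_s$. Both fields are of Stokes type, and $\xi$ is vector valued. We add inertia, with weights $\rho_f$ and $\rho_s$, and denote the time step by $\Delta t$:

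$$
\begin{aligned}
(Au,u)&=2\mu\|\epsilon(\mathbf u_f)\|^2_{0,\Omega_f}+\rho_f\|\mathbf u_f\|^2_{0,\Omega_f}+2\mu_s\|\epsilon(\mathbf u_p)\|^2_{0,\Omega_p}+\rho_s\|\mathbf u_p\|^2_{0,\Omega_p},\\
(Bu,p)&=(\nabla\cdot\mathbf u_f,p_f)_{\Omega_f}+(\nabla\cdot\mathbf u_p,p_p)_{\Omega_p}+(\Delta t\,\mathbf u_f-\mathbf u_p,\xi)_\Gamma,\\
(Cp,p)&=\lambda_s^{-1}\|p_p\|^2_{0,\Omega_p}.
\end{aligned}
$$

**Corollary 5.3 (Stokes–Navier).** *Let $\mu,\mu_s,\lambda_s,\Delta t\in(0,\infty)$ and $\rho_f,\rho_s\ge0$. Suppose that each subdomain has a positive inertia weight or an essential boundary of positive measure. If $p_p$ is piecewise constant or its mass matrix is lumped, then Theorem 4.2(a) and (b) hold. For continuous $p_p$ with the consistent mass matrix, the preconditioner of the lumped system gives $\operatorname{cond}(\mathcal B\mathcal A)\le3(d+2)$.*

*Proof.* By Korn's inequality, $A$ is definite. Let $B'p=0$ and $Cp=0$. Then $p_p=0$, and the solid bubbles on $\Gamma$ give $\xi=0$. Interior fluid test functions show that $p_f$ is constant, and a fluid bubble on $\Gamma$ shows that it vanishes. Thus $\mathcal A$ is nonsingular. When $C$ is diagonal, the system has the form (4.1).

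The consistent linear mass matrix lies between $(d+2)^{-1}$ times the lumped matrix and the lumped matrix itself. The same bounds hold for the two Schur complements, and Lemma 2.2 gives the last claim. ∎

The corollary covers essential conditions on the whole boundary, uniformly as $\lambda_s\to\infty$. Solvers for this case were left to future work in [15]. Theorem 4.2 also applies to one continuous field on $\Omega$ with no constraints. It then gives a solver for the block with three discontinuous coefficients considered in [26], provided the divergence is projected onto the piecewise constants.

**Example 5.4 (Stokes–Biot and multiple networks).** Let $\Omega_p$ be poroelastic, with solid velocity $\mathbf u_s$ of Stokes type, flux $\mathbf z$ of Darcy type and piecewise constant pressures. One implicit time step, with the step size absorbed in the coefficients, leads to

$$
\begin{aligned}
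(Au,u)={}&2\mu\|\epsilon(\mathbf u_f)\|^2_{0,\Omega_f}+\rho_f\|\mathbf u_f\|^2_{0,\Omega_f}+\beta\|(\mathbf u_f-\mathbf u_s)_t\|^2_{0,\Gamma}\\
&+2\mu_s\|\epsilon(\mathbf u_s)\|^2_{0,\Omega_p}+\lambda_s\|P_0\nabla\cdot\mathbf u_s\|^2_{0,\Omega_p}+\rho_s\|\mathbf u_s\|^2_{0,\Omega_p}+\kappa^{-1}\|\mathbf z\|^2_{0,\Omega_p},\\
(Bu,p)={}&(\nabla\cdot\mathbf u_f,p_f)_{\Omega_f}+(\alpha\nabla\cdot\mathbf u_s+\nabla\cdot\mathbf z,\,p_p)_{\Omega_p}+((\mathbf u_f-\mathbf u_s-\mathbf z)\cdot\mathbf n,\xi)_\Gamma,\\
(Cp,p)={}&c_s\|p_p\|^2_{0,\Omega_p}.
\end{aligned}
$$

Here $P_0$ takes element means, $\alpha$ is the Biot–Willis coefficient and $c_s$ is the storage coefficient. This is a coupled system. Whenever it is nonsingular, Theorem 4.2 applies uniformly in all nine parameters. The same holds for a fixed number of fluid networks, each with its own flux and pressure. Their storage and exchange coefficients form the blocks $C_x$. Any number of fluid, porous, elastic and poroelastic subdomains can be combined in this way, with no restriction on how they meet.

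## Appendix A. Operation count

We complete the proof of Theorem 3.2. The colourings, orders and owners are found in $\lesssim N$ operations, and

$$\#\mathcal P_l\lesssim NM^{-dl(l+1)/2}.$$

On level $l$ we store a basis of each $Y_K$ and orthonormal bases of $JD_KV_l$ and $(I-J)D_KV_l$. All of them are expressed in the bases of level $l-1$. We also store the blocks of $D:V_l\to\mathcal R_l$ in the new bases. No coarse vector is ever expanded on the finest mesh during the construction.

By Lemma 3.5 and (O2), the spaces $V_l$ and $\mathcal R_l$ have dimension $\lesssim M^{dl}$ per cell. A cell of $\mathcal P_l$ has $\lesssim M^{dl}$ children. Hence every local problem in Section 3.2 has dimension $\lesssim M^{2dl}$. Computing $Y_K$, $G_K$ and the new blocks costs $\lesssim M^{6dl}$ operations per cell. The same bound per cell covers one application of $G_l$, $\Phi_l$, $O_l$, of $D$ on $V_{l-1}$, or of their transposes.

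By (3.9), one application of $E_{l-1}$ or $E_{l-1}'$ requires $2\theta+1$ applications of $\widehat E$ or $\widehat E'$. Each of these calls $E_l$ or $E_l'$ once. Apart from the last level, construction and application therefore cost

$$\lesssim N\sum_{l\ge1}(2\theta+1)^lM^{6dl}M^{-dl(l+1)/2}\lesssim N .$$

The series converges because the last exponent is quadratic in $l$.

By the maximality of $L$, we have $\#\mathcal P_L\lesssim N_0M^{d(L+1)}$. The spaces $V_L$ and $\mathcal R_L$ thus have dimension $\lesssim N_0M^{2d(L+1)}$. We build $E_L$ by dense linear algebra, and it is applied $(2\theta+1)^L$ times. Since $M^{dL(L+1)/2}\lesssim N$, the cost is

$$\lesssim(2\theta+1)^LN_0^3M^{6d(L+1)}\lesssim N_0^3M^{dL(L+1)/8}\lesssim N_0^3N^{1/4}\le N+N_0^4 .$$

This completes the proof. ∎

## References

[1] H. Al Daas, L. Grigori, P. Jolivet, and P.-H. Tournier, *A multilevel Schwarz preconditioner based on a hierarchy of robust coarse spaces*, SIAM J. Sci. Comput., 43 (2021).

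[2] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods. I*, Numer. Math., 56 (1989).

[3] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul., 9 (2011).

[4] P. Bastian, R. Scheichl, L. Seelinger, and A. Strehlow, *Multilevel spectral domain decomposition*, arXiv:2106.06404.

[5] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003).

[6] D. Boffi, F. Brezzi, and M. Fortin, *Mixed Finite Element Methods and Applications*, Springer, 2013.

[7] W. M. Boon, M. Hornkjøl, M. Kuchta, K.-A. Mardal, and R. Ruiz-Baier, *Parameter-robust methods for the Biot–Stokes interfacial coupling without Lagrange multipliers*, J. Comput. Phys., 467 (2022).

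[8] W. M. Boon, X. Hu, and X. Wang, *Parameter-robust preconditioners for the Stokes–Darcy coupled problem without fractional operators*, preprint, 2025.

[9] W. M. Boon, T. Koch, M. Kuchta, and K.-A. Mardal, *Robust monolithic solvers for the Stokes–Darcy problem with the Darcy equation in primal form*, SIAM J. Sci. Comput., 44 (2022).

[10] A. Budiša, X. Hu, M. Kuchta, K.-A. Mardal, and L. Zikatanov, *Rational approximation preconditioners for multiphysics problems*, in Numerical Methods and Applications, Springer, 2023.

[11] T. Chartier, R. D. Falgout, V. E. Henson, J. Jones, T. Manteuffel, S. McCormick, J. Ruge, and P. S. Vassilevski, *Spectral AMGe ($\rho$AMGe)*, SIAM J. Sci. Comput., 25 (2003).

[12] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011.

[13] J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high-contrast media*, Multiscale Model. Simul., 8 (2010).

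[14] E. Henríquez, M. Kuchta, J. J. Lee, and S. Rhebergen, *Preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes–Darcy system*, arXiv:2604.22641.

[15] K. E. Holter, M. Kuchta, and K.-A. Mardal, *Robust preconditioning of monolithically coupled multiphysics problems*, arXiv:2001.05527.

[16] T. V. Kolev, J. Xu, and Y. Zhu, *Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients*, J. Sci. Comput., 67 (2016).

[17] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404.

[18] K.-A. Mardal and R. Winther, *Preconditioning discretizations of systems of partial differential equations*, Numer. Linear Algebra Appl., 18 (2011).

[19] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000).

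[20] F. Nataf and P.-H. Tournier, *A GenEO domain decomposition method for saddle point problems*, arXiv:1911.01858.

[21] J. Sogn and W. Zulehner, *Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems*, IMA J. Numer. Anal., 39 (2019).

[22] B. S. Southworth, H. Al Daas, G. A. Wimmer, and E. Threlfall, *Algebraic multigrid with overlapping Schwarz smoothers and local spectral coarse grids for least squares problems*, arXiv:2601.04112.

[23] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014).

[24] R. Verfürth, *Error estimates for a mixed finite element approximation of the Stokes equations*, RAIRO Anal. Numér., 18 (1984).

[25] J. Willems, *Robust multilevel methods for general symmetric positive definite operators*, SIAM J. Numer. Anal., 52 (2014).

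[26] J. Xu and K. Yang, *Well-posedness and robust preconditioners for the discretized fluid–structure interaction systems*, arXiv:1403.0046.
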